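# Worse Than Chance: Worst-Case Limits of Kernel Plug-In Minimum Volume Sets for Novelty Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The computable plug-in estimator of a minimum volume set is consistent for each fixed regular density. We ask how much of this guarantee can be made uniform over densities. Anomalies are uniform on the unit cube of $\mathbb R^d$, and the bandwidth is nonrandom, with $h_n\to0$ and $nh_n^d\to\infty$. For every bounded radial probability kernel and every coverage level above $9\cdot2^{-d/150}$, we construct smooth, uniformly bounded densities, depending on $n$, on which the estimator fails completely. It attains its nominal type-I error but accepts almost every anomaly, while the true minimum volume set rejects almost every anomaly. The exponent is optimal up to a factor of order $\log d$, because a Matérn kernel prevents this failure at levels below $(60d)^{-8d}$. For Gaussian and truncated Gaussian kernels, the failure occurs at every level and in every dimension. We also prove a sharp finite-sample volume inequality between the computable and theoretical plug-in estimators, for positive definite kernels and suitably separated levels.

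*Subject classifications:* density level sets; minimum volume sets; novelty detection; plug-in estimator; operating characteristic; lower bounds.

## 1. Introduction

A novelty detector learns an acceptance region from normal events and raises an alarm when a new event falls outside it. If the region must cover probability $\alpha$, a natural choice is the minimum volume (MV) set, which minimizes the type-II error against uniformly distributed anomalies. A much more modest benchmark is a coin that accepts each event with probability $\alpha$. Its type-I error is $1-\alpha$ and its type-II error is $\alpha$.

There are two standard ways to estimate an MV-set by a level set of a kernel density estimator. The *theoretical* plug-in estimator chooses the level by integrating the density estimate (Cadre 2006). The *computable* plug-in estimator chooses it by counting training points (Hyndman 1996). Park et al. (2010) proved that the computable estimator is consistent. They also reported favorable operating characteristic curves for it with a Gaussian and a truncated Gaussian kernel.

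Two lines of later work bear on how far these findings can be strengthened. The first gives finer guarantees. Cadre et al. (2013) found an exact convergence rate, and Samworth and Wand (2010) and Doss and Weng (2018) studied bandwidth selection. Lei et al. (2013) obtained distribution-free coverage, along with volume guarantees under smoothness and margin conditions. Clémençon and Thomas (2018) treated all levels together through the mass-volume curve. Minimax lower bounds appear in Rigollet and Vert (2009) and Ohn (2026). A bound that holds for all procedures, however, cannot show that a detector is worse than the coin.

The second line concerns detectors that are worse than chance. Nalisnick et al. (2019) observed this behavior in deep generative models. Zhang et al. (2021) showed that any nondegenerate score performs at chance against some anomaly distribution, and that small estimation errors can make a model fail against selected anomalies. To our knowledge, it has not been determined how badly kernel smoothing itself can fail against the uniform anomalies for which MV-sets are designed.

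The objective of this paper is to answer that question. In high dimensions, every bounded radial probability kernel can rank almost all anomalies above all but an exponentially small fraction of the normal events. We also show that this fraction is nearly the smallest for which such a statement holds. The examples oscillate on the scale of the bandwidth, so they depend on $n$ and do not contradict consistency.

The paper proceeds as follows. In §2, we formulate the problem and state the two main bounds. In §3, we give examples in lower dimensions and compare the two plug-in estimators. Section 4 concludes, and the appendix contains the proofs.

## 2. Worst-Case Analysis of Plug-In Detection

Let $Q=[0,1]^d$, and let $\lambda$ denote Lebesgue measure. Normal events $x_1,\dots,x_n$ are drawn independently from a density $f$ on $Q$ and have empirical distribution $P_n$. Anomalies are uniform on $Q$. An acceptance region $A$ therefore has type-I error $1-\int_Af$ and type-II error $\lambda(A\cap Q)$. We write $MVC(\alpha;f)$ for the MV-set of $f$ at level $\alpha\in(0,1)$.

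### 2.1. The Reversal Level of a Kernel

Put $K_h(x)=h^{-d}K(x/h)$ and $\hat f_n=K_{h_n}*P_n$. The computable plug-in estimator is
$$\hat A_\alpha=\{x:\hat f_n(x)\ge z_n\},\qquad z_n=\max\{y:P_n(\hat f_n\ge y)\ge\alpha\}.$$
Its level satisfies
$$P_n(\hat f_n>z_n)<\alpha\le P_n(\hat f_n\ge z_n).\tag{1}$$

We use two conditions, both weaker than those of Park et al. (2010).

**Assumption 1.** *The kernel $K$ is a bounded, even probability density on $\mathbb R^d$.*

**Assumption 2.** *The bandwidths are nonrandom, $h_n\to0$, and $nh_n^d\to\infty$.*

Let $\varphi$ denote the characteristic function of $K$.

Call a sequence of densities $(f_n)$ *regular* if its members are infinitely differentiable, supported on $Q$, and uniformly bounded, and if the following holds for all but countably many $\alpha$: each $f_n$ has no critical value in a neighborhood of the level that defines $MVC(\alpha;f_n)$. For those $\alpha$, every $f_n$ meets the density assumptions of Park et al. (2010).

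**Definition 1.** Let $a\in[0,1)$. The kernel $K$ *reverses above $a$* if, for every $\epsilon>0$ and every bandwidth sequence satisfying Assumption 2, there is a regular sequence $(f_n)$ with the following properties under sampling from $f_n$:

(i) $\int_{\hat A_\alpha}f_n\to\alpha$ in probability, for every $\alpha\in(0,1)$;

(ii) $\lambda(\hat A_\alpha\cap Q)>1-\epsilon$ with probability tending to one, for every $\alpha\ge a+\epsilon$;

(iii) $\lambda(MVC(\alpha;f_n))<\epsilon$ for large $n$, for every $\alpha\le1-\epsilon$.

The *reversal level* $\alpha^*(K)$ is the infimum of such $a$, or $1$ if there is none.

At any level above $\alpha^*(K)$, then, the detector can be correctly calibrated and still miss almost every anomaly, in a problem that the true MV-set solves almost perfectly.

### 2.2. Bounds for Radial Kernels

**Theorem 1.** *Suppose that $K$ is radial and satisfies Assumption 1. Then*
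$$\alpha^*(K)\le9\cdot2^{-d/150}.$$

**Theorem 2.** *Let $K$ be the Matérn kernel with $\varphi(\xi)=(1+\|\xi\|^2)^{-d}$, and put $\eta_d=(60d)^{-8d}$. There is $\bar h_d>0$ such that, for every finite sample in $Q$, every bandwidth $h\le\bar h_d$, and every $\alpha\le\eta_d$,*
$$\lambda(\hat A_\alpha\cap Q)\le1-\eta_d.$$
*In particular, $\alpha^*(K)\ge\eta_d$.*

The Matérn kernel is a scale mixture of Gaussians with an integrable characteristic function. It is therefore radial and satisfies Assumption 1. Taking the supremum over all such kernels gives
$$(60d)^{-8d}\le\sup_K\alpha^*(K)\le9\cdot2^{-d/150}.\tag{2}$$
The two exponents differ by a factor of order $\log d$, and we do not close this gap. We have not optimized the constants, and the upper bound is informative only for $d\ge476$. Lower dimensions are treated in §3.

**Remark 1 (Operating Characteristic).** The area under the curve of power against nominal type-I error is $1-\int_0^1\lambda(\hat A_\alpha\cap Q)\,d\alpha$. The corresponding area for the coin is $1/2$. By Theorem 1, the asymptotic worst-case area is at most $9\cdot2^{-d/150}$ for every radial kernel satisfying Assumption 1. By Theorem 2, it is at least $\eta_d^2$ for the Matérn kernel.

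**Remark 2 (Source of the Failure).** The failure lies in the ranking induced by $\hat f_n$. The proof gives (ii) for every level set of $\hat f_n$ whose true coverage is at least $a+\epsilon$, so recalibrating the level does not help. The failure is also not common to all density estimators. A level set of a histogram with equal cells in $Q$ consists of the fullest cells, so its volume never exceeds its empirical mass.

## 3. Examples and a Volume Comparison

### 3.1. Gaussian and Truncated Gaussian Kernels

The two kernels used in the experiments of Park et al. (2010) have the worst possible reversal level.

**Theorem 3.** *Let $d\ge1$. If $K$ is the standard Gaussian density, or its normalized restriction to $(-3,3)^d$, then $\alpha^*(K)=0$.*

### 3.2. Small False Alarm Rates

At the levels commonly used in practice, neither radial symmetry nor a very large dimension is needed.

**Theorem 4.** *Suppose that Assumption 1 holds. Then $\alpha^*(K)\le6/7$ if $d\ge7$. The same bound holds for $d\ge5$ if $K$ is continuously differentiable and compactly supported.*

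Thus, at a 5% false alarm rate and for $d\ge5$, every kernel allowed by the consistency theorem of Park et al. (2010) has asymptotic worst-case type-II error equal to one.

### 3.3. Computable Versus Theoretical Estimation

The theoretical plug-in estimator at level $\beta\in(0,1)$ is
$$\tilde A_\beta=\{\hat f_n\ge y_n\},\qquad y_n=\max\Big\{y:\int_{\{\hat f_n\ge y\}}\hat f_n\ge\beta\Big\}.$$
For a fixed regular density, $\hat A_\alpha$ and $\tilde A_\alpha$ estimate the same set. The next theorem shows how their volumes compare in finite samples.

**Theorem 5.** *Suppose that $K$ is continuous, satisfies Assumption 1, and has $\varphi\ge0$. If $(1+\alpha)/2\le\beta<1$, then for every sample in $\mathbb R^d$ and every bandwidth,*
$$\lambda(\hat A_\alpha)\le\frac{1-\alpha}{\beta-\alpha}\,\lambda(\tilde A_\beta).$$
*For the Gaussian kernel in any dimension, this constant is best possible, and the ratio $\lambda(\hat A_\alpha)/\lambda(\tilde A_\alpha)$ at equal levels is unbounded.*

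For example, with a Gaussian kernel the computable 95% region is at most $5/4$ times as large as the theoretical 99% region, and $5/4$ cannot be reduced. The inequality also covers data-driven bandwidths.

## 4. Conclusion

The results place three limits on the computable plug-in estimator. First, under the conditions of Theorems 1, 3, and 4, consistency cannot be strengthened to a distribution-free guarantee of matching a coin. Second, changing the radial kernel can prevent complete failure only at coverage levels that are exponentially small in the dimension. Third, for positive definite kernels a dimension-free comparison with the theoretical estimator survives, but in general it requires a gap between the levels.

These are worst-case statements. The examples may require very large samples, and Definition 1 does not cover bandwidths selected from the data. It remains open whether the logarithm of the supremum in (2) has order $-d$, order $-d\log d$, or an order in between.

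## Appendix. Proofs

Let $\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$, with uniform probability measure $\ell$. For a measure $\mu$ on $\mathbb T^m$ and $v\in\mathbb Z^m$, write $\mu_v=\int e^{-iv\cdot\theta}d\mu(\theta)$. The point mass at $\theta$ is $\delta_\theta$.

We use the following standard fact.

(F) *If $g$ is $C^k$ on an open set, then all its derivatives of orders $1,\dots,k$ vanish almost everywhere on each set $\{g=c\}$.*

Indeed, the gradient vanishes at every density point of that set, and the argument can be repeated for each derivative.

### A.1. Reduction to Periodic Patterns

A *pattern* consists of a real $m\times d$ matrix $\Xi$ of rank $m$ and a probability measure $\mu$ on $\mathbb T^m$, such that the numbers $\varphi(\Xi^Tv)\mu_v$ are the Fourier coefficients of a continuous function $g$. We call $g$ the *score*. If $\mu$ has a bounded density $p$ with respect to $\ell$, then $g(\theta)=\int K(x)p(\theta-\Xi x)\,dx$.

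**Lemma 1.** *Let Assumption 1 hold and let $a\in[0,1)$. Suppose that for every $\epsilon>0$ there are a pattern and a number $y$ with*
$$\ell(\operatorname{supp}\mu)<\epsilon,\qquad\ell(g\le y)<\epsilon,\qquad\mu(g>y)\le a.$$
*Then $K$ reverses above $a$.*

**Proof.** We may assume $a+\epsilon<1$. Choose $y'>y$ with $\ell(g\le y')<\epsilon$, and an open set $U\supset\operatorname{supp}\mu$ with $\ell(\bar U)<\epsilon$. Let $F_N$ be the product Fejér kernel, and put
$$p=(1-N^{-1})F_N*\mu+N^{-1},\qquad G=(1-N^{-1})F_N*g+N^{-1}.$$
Then $p$ is a positive trigonometric polynomial with score $G$. As $N\to\infty$, $p\ell\to\mu$ weakly and $G\to g$ uniformly. With $t=(y+y')/2$, the portmanteau theorem lets us fix $N$ so that
$$\int_{\{G\ge t\}}p\,d\ell<a+\epsilon,\qquad\ell(G\le t)<\epsilon,\qquad\int_Up\,d\ell>1-\epsilon.\tag{3}$$
The first two inequalities show that the trigonometric polynomial $G$ is nonconstant. Hence each set $\{G=s\}$ is null.

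Let $\theta_n(x)=\Xi x/h_n$ modulo $2\pi$. In the interior of $Q$, define
$$f_n(x)=c_n\,p(\theta_n(x))\exp\Big\{-\frac1n\sum_{j=1}^d\frac1{x^{(j)}(1-x^{(j)})}\Big\},$$
where $x^{(j)}$ is the $j$th coordinate and $c_n$ normalizes the integral. Set $f_n=0$ elsewhere.

By the Riemann–Lebesgue lemma, the law of $\theta_n$ under the uniform distribution on $Q$ tends to $\ell$. Consequently $c_n\to1$, and the law of $\theta_n$ under $f_n$ tends to $p\ell$.

The $f_n$ are smooth and uniformly bounded. Each is nonconstant and real analytic inside $Q$, so distinct values of $\alpha$ give distinct density levels. A real analytic function has finitely many critical values on each compact subset of its domain (Souček and Souček 1972). Thus $(f_n)$ is regular.

For large $n$, the set $Q\cap\theta_n^{-1}(U)$ has volume less than $\epsilon$ and probability greater than $1-\epsilon$. This proves (iii).

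Since $K_{h_n}*(p\circ\theta_n)=G\circ\theta_n$,
$$\int_Q|E\hat f_n-G\circ\theta_n|\le\int_Q|f_n-p\circ\theta_n|+\|p\|_\infty\int_QK_{h_n}*1_{Q^c}\to0.$$
Also $\operatorname{Var}\hat f_n(x)\le\|K\|_\infty\|f_n\|_\infty/(nh_n^d)\to0$. Hence the expected integral of $|\hat f_n-G\circ\theta_n|$ tends to zero under both $\lambda|_Q$ and $f_n\lambda$. The same holds under $P_n$, because replacing one observation by an independent copy changes $\hat f_n$ by at most $\|K\|_\infty/(nh_n^d)$.

Put $H(s)=\int_{\{G\ge s\}}p\,d\ell$. Using Chebyshev's inequality for $P_n(G\circ\theta_n\ge s)$, we obtain, in probability,
$$P_n(\hat f_n\ge s)\to H(s),\qquad\int_{\{\hat f_n\ge s\}}f_n\to H(s),\qquad\lambda(Q\cap\{\hat f_n\ge s\})\to\ell(G\ge s).$$
These are survival functions with continuous limits, so the convergence is uniform in $s$. By (1), $H(z_n)\to\alpha$ in probability, which proves (i).

By (3), with probability tending to one, the set $\{\hat f_n\ge t\}$ has empirical and true coverage below $a+\epsilon$ and occupies more than $1-\epsilon$ of $Q$. Every level set with empirical or true coverage at least $a+\epsilon$ then contains it. This proves (ii). ∎

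The next lemma is the classical variational condition for an equilibrium measure (Frostman 1935). For related results on the small supports of energy minimizers, see Balagué et al. (2013).

**Lemma 2.** *Suppose that $\sum_v|\varphi(\Xi^Tv)|<\infty$, and let $a\in(0,1)$. There is a probability measure $\nu$ such that the score $g$ of $\mu=a\delta_0+(1-a)\nu$ attains its minimum at every point of $\operatorname{supp}\nu$. If $\{g=\min g\}$ is null, then $K$ reverses above $a$.*

**Proof.** The function $k(\theta)=\sum_v\varphi(\Xi^Tv)e^{iv\cdot\theta}$ is continuous and even, and $g=k*\mu$. By weak compactness, some $\nu$ minimizes $\iint k(\theta-\theta')\,d\mu(\theta)\,d\mu(\theta')$. Differentiating along $(1-t)\nu+t\delta_\theta$ at $t=0$ gives $g(\theta)\ge\int g\,d\nu$ for every $\theta$. This proves the first assertion. For the second, apply Lemma 1 with $y=\min g$. ∎

### A.2. Proof of Theorem 1

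The function $\varphi$ may oscillate and vanish, and we will have a lower bound on $|\varphi|$ on only one sphere. We first show that an exponentially small atom forces a nonzero Fourier coefficient on that sphere. We then show that this coefficient prevents the score from being constant on a set of positive measure.

The first step uses a trigonometric polynomial with a small negative part. This device is familiar from van der Corput sets (Kamae and Mendès France 1978) and spectral bounds for chromatic numbers (Bachoc et al. 2009).

**Lemma 3.** *Let $r\ge2$ be even and let $m=25r$. If a probability measure $\mu$ on $\mathbb T^m$ has $\mu(\{0\})\ge2^{1-r}$, then $|\mu_{v_0}|\ge2^{-r}$ for some $v_0\in\mathbb Z^m$ with $\|v_0\|^2=r$.*

**Proof.** Let $W_k$ be the $k$th elementary symmetric polynomial in $m$ variables, divided by $\binom mk$. The average of $e^{-iv\cdot\theta}$ over the vectors $v\in\{0,\pm1\}^m$ with $r$ nonzero entries is $W_r(\cos\theta_1,\dots,\cos\theta_m)$. This equals $1$ at $\theta=0$. It therefore suffices to show that $W_r\ge-2^{-r}$ on $[-1,1]^m$.

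Since $W_r$ is multilinear and even, we need only consider points of $\{\pm1\}^m$ whose coordinate mean $t$ is nonnegative. At such a point $W_0=1$, $W_1=t$, and the Krawtchouk recurrence holds:
$$(m-k)W_{k+1}=mtW_k-kW_{k-1}.$$
We use it for $k<r$, so that $k\le m/25$.

If $t\ge2/5$, then $W_k\ge W_{k-1}/5>0$ by induction, because
$$(m-k)W_{k+1}\ge(2m/5-5k)W_k\ge mW_k/5.$$
If $t\le2/5$, then $|W_k|\le2^{-k}$ by induction, because
$$|W_{k+1}|\le\tfrac{25}{24}\big(\tfrac25+\tfrac2{25}\big)2^{-k}=2^{-k-1}.\qquad∎$$

**Proof of Theorem 1.** The claim is trivial for $d<304$. Otherwise, let $r$ be the largest even integer with $150r+4\le d$, and put
$$m=25r,\qquad s=3m+1,\qquad a=2^{1-r}.$$
Then $s<(d-1)/2$ and $a\le9\cdot2^{-d/150}$.

The Fourier transform of the uniform measure on the unit sphere is bounded by $C_d\|\xi\|^{-(d-1)/2}$ (Stein 1993, Chapter VIII). Since $K$ is radial,
$$|\varphi(\xi)|\le C_d\|\xi\|^{-(d-1)/2}\int K(x)\|x\|^{-(d-1)/2}dx,$$
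and the integral is finite because $K$ is a bounded density. Thus $\|\xi\|^s|\varphi(\xi)|$ attains a positive maximum at some radius $\rho>0$. Let $\varphi_0>0$ be the value of $|\varphi|$ at that radius.

Take $\Xi=(\rho/\sqrt r)[\,I_m\ \ 0\,]$. For $v\ne0$,
$$|\varphi(\Xi^Tv)|\le\varphi_0\,(r/\|v\|^2)^{s/2},\tag{4}$$
with equality when $\|v\|^2=r$.

Let $\mu$ and $g$ be given by Lemma 2, and write $g_v=\varphi(\Xi^Tv)\mu_v$. Since $s>3m$, (4) gives $\sum_v\|v\|^{2m}|g_v|<\infty$, so $g\in C^{2m}$. By Lemma 3, there is $v_0$ with $\|v_0\|^2=r$ and
$$|g_{v_0}|\ge2^{-r}\varphi_0.\tag{5}$$

Suppose that $\{g=\min g\}$ has positive measure. By (F), all derivatives of $g$ of orders $1,\dots,2m$ vanish at some point $\theta$. Consider the polynomial
$$q(v)=\prod_{j=1}^m\Big(1-\frac{\|v-v_0\|^2}j\Big).$$
It has degree $2m$, equals $1$ at $v_0$, and vanishes at all integer points with $1\le\|v-v_0\|^2\le m$. In particular $q(0)=0$, so $q$ has no constant term. It follows that $\sum_vq(v)g_ve^{iv\cdot\theta}=0$, and hence
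$$|g_{v_0}|\le\sum_{\|w\|^2>m}|q(v_0+w)|\,|g_{v_0+w}|.$$

In this sum, $|q(v_0+w)|\le\|w\|^{2m}/m!\le(e\|w\|^2/m)^m$. Also $\|v_0+w\|\ge\frac45\|w\|$, so $r/\|v_0+w\|^2\le m/(16\|w\|^2)$. By (4),
$$|g_{v_0}|\le\varphi_0\,e^m4^{-s}\sum_{\|w\|^2>m}\big(\|w\|/\sqrt m\big)^{-m-1}.$$

For $T\ge2$, comparison with the volume of a ball shows that at most $\{\sqrt{2\pi e}\,(T+\frac12)\}^m\le(6T)^m$ integer points have norm at most $T\sqrt m$. For each $j\ge0$, the shell $2^j<\|w\|/\sqrt m\le2^{j+1}$ therefore contributes at most $12^m2^{-j}$ to the last sum. Thus
$$|g_{v_0}|\le\tfrac12\varphi_0(12e/64)^{25r}<2^{-r}\varphi_0,$$
contradicting (5). The minimum set of $g$ is therefore null, and Lemma 2 completes the proof. ∎

### A.3. Proof of Theorem 2

We begin with an inequality that is also used for Theorem 5.

**Lemma 4.** *Suppose that $K$ is continuous, satisfies Assumption 1, and has $\varphi\ge0$. If $B$ is a Borel set with $b=\int_{B^c}\hat f_n\le1-\alpha$, then*
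$$(1-\alpha-b)^2\le(1-\alpha)\,z_n\,\lambda(B).$$

**Proof.** By (1), there is a measure $\nu\le P_n$ of mass $1-\alpha$ carried by $\{\hat f_n\le z_n\}$. Put $w=K_h*\nu\le\hat f_n$. Since $\varphi^2\le\varphi$, Plancherel's identity and Fourier inversion give
$$\int w^2\le\int w\,d\nu\le(1-\alpha)z_n.$$
Now apply the Cauchy–Schwarz inequality to $\int_Bw\ge1-\alpha-b$. ∎

For the rest of this subsection, $K$ is the Matérn kernel and $L=(1-\Delta)^d$, so that $LK=\delta_0$. Since $(1+\|\xi\|^2)^d\ge\prod_j(1+\xi_j^2)$, we have $K(0)\le2^{-d}\le1$.

Let $\mu$ be a finite positive combination of point masses, and put $u=K*\mu-1$. Then $Lu=\mu-\lambda$. Define
$$\Gamma=\mu|_{\{u>0\}}+\lambda|_{\{u<0\}}.$$
This measure records the correct decisions: data above the level and volume below it. Set
$$R=30d^2,\qquad M=(26d)^{4d},\qquad\eta=\frac1{8M^2},\qquad\chi_\tau(x)=\prod_{j=1}^d\operatorname{sech}(\tau x^{(j)}/R).$$

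The next lemma combines exponential conjugation of an elliptic operator (Davies 1995) with an iteration of De Giorgi type. It is related to the energy methods for compact support in Bernis (1984).

**Lemma 5.** *If $\int\chi_\tau(x-x_0)\,d\Gamma(x)\le\eta\int\chi_\tau$ for every $\tau\in\{1,2,4,\dots\}$, then $u(x_0)=0$.*

**Proof.** Take $x_0=0$. For fixed $\tau$, write $\chi=\chi_\tau$ and give the Sobolev space $H^s$ the norm
$$\|v\|_s^2=(2\pi)^{-d}\int(\tau^2+\|\xi\|^2)^s|\mathcal Fv(\xi)|^2d\xi,$$
where $\mathcal F$ is the Fourier transform.

*Step 1: conjugating the operator.* We have $\chi\partial_j\chi^{-1}=\partial_j+b_j$, where $b_j=(\tau/R)\tanh(\tau x^{(j)}/R)$. Since $|\tanh z|\le1$ for $|\operatorname{Im}z|\le1/2$, Cauchy's estimate gives
$$|\partial_j^kb_j|\le(\tau/R)\,k!\,(2\tau/R)^k.$$
For an integer $0\le s\le d$, $\|v\|_s$ is the $L^2$ norm of the tensor $(\tau,\partial_1,\dots,\partial_d)^{\otimes s}v$. Leibniz's rule and $\|v\|_{s-k}\le\tau^{-k}\|v\|_s$ yield
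$$\|b_jv\|_s\le\frac\tau R\sum_{k=0}^s\binom sk k!\Big(\frac2R\Big)^k\|v\|_s\le\frac{2\tau}R\|v\|_s.$$
By duality, this holds for all integers $|s|\le d$. Thus multiplication by $b_j$ has norm at most $2/R$ from $H^s$ to $H^{s-1}$, while $\partial_j$ has norm at most $1$.

Now $\chi(1-\Delta)\chi^{-1}=1-\Delta+B$, where $B=-\sum_j(\partial_j\circ b_j+b_j\partial_j+b_j^2)$. For integers $2-d\le s\le d$, the operators $1-\Delta$ and $B$ map $H^s$ to $H^{s-2}$ with norms at most $1$ and $6d/R=1/(5d)$, respectively. Expanding the $d$th power gives
$$\|\chi L\chi^{-1}-L\|_{H^d\to H^{-d}}\le\Big(1+\frac1{5d}\Big)^d-1<\frac14.\tag{6}$$

*Step 2: an energy inequality.* For $t\ge0$,
$$(\tau^2+t)^d\le2(1+t)^d+(3d\tau^2)^d,$$
as is seen by separating the cases $t\ge2d\tau^2$ and $t<2d\tau^2$. Hence $\langle v,Lv\rangle\ge\frac12\|v\|_d^2-C_\tau\|v\|_0^2$, with $C_\tau=(3d\tau^2)^d$. For $\tau=1$ we have $\langle v,Lv\rangle=\|v\|_d^2$, so we instead take $C_1=0$.

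Put $v=\chi u$, which lies in $H^d$ because $K\in H^d$. By (6),
$$\tfrac14\|v\|_d^2-C_\tau\int\chi^2u^2\le\int\chi^2u\,d(\mu-\lambda)\le-\int\chi^2|u|+2\int\chi^2|u|\,d\Gamma.$$
Since $C_\tau u^2-|u|\le C_\tau^2|u|^3$, it follows that
$$\tfrac14\|v\|_d^2\le C_\tau^2\int\chi^2|u|^3+2\int\chi^2|u|\,d\Gamma.\tag{7}$$

*Step 3: iteration over scales.* Let $S_\tau=\sup\chi_\tau|u|$, which is finite. Fourier inversion and the Cauchy–Schwarz inequality give $S_\tau^2\le K(0)\tau^{-d}\|v\|_d^2$. Also $\int\chi_\tau=(\pi R/\tau)^d$, and $\chi_\tau\le\chi_{\tau/2}^2$ because $\cosh t\ge\cosh^2(t/2)$. Therefore (7) and the hypothesis imply
$$\tfrac14\tau^dS_\tau^2\le C_\tau^2(2\pi R/\tau)^dS_{\tau/2}^3+2\eta(\pi R/\tau)^dS_\tau.$$

Put $Y_\tau=\tau^{2d}S_\tau$. Both $4(1152\pi d^2R)^d$ and $8(\pi R)^d$ are at most $M$. Thus $Y_1\le M\eta=1/(8M)$, and for $\tau\ge2$,
$$Y_\tau^2\le MY_{\tau/2}^3+M\eta Y_\tau,\qquad\text{so}\qquad Y_\tau\le\big(MY_{\tau/2}^3\big)^{1/2}+\frac1{8M}.$$
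By induction, $Y_\tau\le1/(4M)$ for every $\tau\in\{1,2,4,\dots\}$. Hence $|u(0)|\le\tau^{-2d}Y_\tau\to0$. ∎

**Proof of Theorem 2.** All $o(1)$ terms below are as $h\to0$, uniformly over samples in $Q$ and over $\alpha\le\eta_d$.

Apply Lemma 4 with $B=[-\sqrt h,1+\sqrt h]^d$. Then $b=o(1)$ and $\lambda(B)=1+o(1)$, so $z_n\ge1/2$ for small $h$.

Take $\mu=(nh^dz_n)^{-1}\sum_i\delta_{x_i/h}$, so that $u(x)=\hat f_n(hx)/z_n-1$. Let $\Gamma_1$ be the restriction of $\Gamma$ to $Q/h$, with total mass $|\Gamma_1|$. By (1),
$$h^d|\Gamma_1|=\frac{P_n(\hat f_n>z_n)}{z_n}+\lambda(Q\setminus\hat A_\alpha)\le2\alpha+\lambda(Q\setminus\hat A_\alpha).\tag{8}$$

Away from the points $x_i/h$, the function $u$ is smooth and $Lu=-1$. By (F), the set $\{u=0\}$ is null.

Outside $Q/h$ we have $\Gamma\le\lambda$. Hence there is $D$, depending only on $d$, such that
$$\int\chi_\tau(x-x_0)\,d(\Gamma-\Gamma_1)(x)\le\frac\eta2\int\chi_\tau$$
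for all $\tau\ge1$ and all $x_0\in[D,h^{-1}-D]^d$. By Lemma 5, for almost every such $x_0$ there is $\tau$ with
$$\int\chi_\tau(x-x_0)\,d\Gamma_1(x)>\frac\eta2\int\chi_\tau.$$

The function $\chi_\tau$ is bounded by $2^d\exp(-\tau\sum_j|x^{(j)}|/R)$, whose integral is $(4/\pi)^d\int\chi_\tau$. Therefore the centered maximal function of $\Gamma_1$ over $\ell_1$-balls exceeds $(\pi/4)^d\eta/2$ at these points. By Vitali's covering lemma, that maximal function exceeds $t$ on a set of volume at most $3^d|\Gamma_1|/t$. Consequently,
$$(h^{-1}-2D)^d\le2\cdot4^d\,|\Gamma_1|/\eta.$$
For small $h$, this gives $h^d|\Gamma_1|\ge4^{-d-1}\eta\ge3\eta_d$. Combining it with (8) and $\alpha\le\eta_d$ yields $\lambda(Q\setminus\hat A_\alpha)\ge\eta_d$. ∎

### A.4. Proof of Theorem 3

For the Gaussian kernel, apply Lemma 2 with $m=1$, $\Xi=(1,0,\dots,0)$, and any $a\in(0,1)$. The score has coefficients $e^{-v^2/2}\mu_v$, so it is real analytic. It is nonconstant because $\mu$ has an atom and thus differs from $\ell$. Its minimum set is therefore finite, and $K$ reverses above $a$.

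For the truncated kernel, write its first marginal as $c\,1_{(-3,3)}+\kappa$. Here $c>0$, and $\kappa$ is continuous and compactly supported, with a derivative of bounded variation. Hence $|\mathcal F\kappa(t)|=O(t^{-2})$.

Fix a small $b>0$, and let $\mu$ be uniform on $[-b,b]\subset\mathbb T$. Take $\Xi=(\omega,0,\dots,0)$, where $3\omega=2\pi N-2b$ for a large integer $N$. The interval $[\theta-3\omega,\theta+3\omega]$ covers the circle $2N$ times, except for one missing copy of $[\theta-2b,\theta+2b]$. Thus, uniformly in $\theta$,
$$g(\theta)=\text{constant}-\frac{2\pi c}\omega\,\mu([\theta-2b,\theta+2b])+O(\omega^{-2}),$$
where the remainder comes from the nonzero Fourier coefficients of the term involving $\kappa$.

The measure in this display equals $1$ for $\theta\in[-b,b]$ and $0$ for $\theta\notin[-3b,3b]$. For large $N$, the level $y=\max_{[-b,b]}g$ therefore satisfies $\{g\le y\}\subset[-3b,3b]$ and $\mu(g>y)=0$. Since $b$ is arbitrary, Lemma 1 applies with $a=0$. ∎

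### A.5. Proof of Theorem 4

Put $\gamma=0$ in the first case and $\gamma=1$ in the second. By Plancherel's identity, $\varphi\in L^2(\|\xi\|^{2\gamma}d\xi)$. In this space, the norm of $\varphi(j\,\cdot)$ is $j^{-d/2-\gamma}\le j^{-7/2}$ times that of $\varphi$.

Let $S(\xi)=\sum_{j\ge2}j^2|\varphi(j\xi)|$. Since $\sum_{j\ge2}j^{-3/2}<2$, Minkowski's inequality shows that there is $\xi\ne0$ with
$$S(\xi)<2|\varphi(\xi)|.\tag{9}$$

Take $m=1$ and $\Xi=\xi^T$, and let $\sigma$ be the sign of $\varphi(\xi)$. For $N\ge4$, let $\nu$ put mass $(1-\sigma\cos\theta)/N$ at each of the $N$ points $\theta=2\pi k/N$ of the circle. Then $\nu_1=-\sigma/2$, and $\nu_j=0$ for $2\le j\le N-2$.

Set $\mu=\frac17\delta_0+\frac67\nu$, so that $\varphi(\xi)\mu_1\le-\frac27|\varphi(\xi)|$. The score is continuous by (9). Using $1-\cos j\theta\le j^2(1-\cos\theta)$, we find
$$\begin{aligned}g(\theta)-g(0)&=-2\sum_{j\ge1}\varphi(j\xi)\mu_j(1-\cos j\theta)\\&\ge2(1-\cos\theta)\Big\{\frac{2|\varphi(\xi)|-S(\xi)}7-\sum_{j\ge N-1}j^2|\varphi(j\xi)|\Big\}.\end{aligned}$$
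By (9), the expression in braces is positive for large $N$. Then $0$ is the unique minimizer of $g$, and Lemma 1 applies with $y=g(0)$ and $a=6/7$. ∎

### A.6. Proof of Theorem 5

The two level sets are nested, and the inequality is trivial if $\hat A_\alpha\subset\tilde A_\beta$. Assume the opposite inclusion. Put $c=1-\alpha$ and $b=\int_{\hat A_\alpha^c}\hat f_n\le1-\beta$. Then
$$z_n\lambda(\hat A_\alpha\setminus\tilde A_\beta)\le1-\beta-b,$$
while Lemma 4 gives $z_n\lambda(\hat A_\alpha)\ge(c-b)^2/c$. Hence
$$1-\frac{\lambda(\tilde A_\beta)}{\lambda(\hat A_\alpha)}\le\frac{c(1-\beta-b)}{(c-b)^2}\le\frac{1-\beta}c,$$
where the last step follows by expanding and using $c\ge2(1-\beta)$. This is the stated inequality.

For sharpness, let $K$ be Gaussian, let $\alpha\le\beta<1$, and fix $0<\epsilon<\alpha/2$. By Theorem 3, there are samples in $Q$, with $n$ arbitrarily large and $h$ arbitrarily small, for which $\lambda(\hat A_\epsilon\cap Q)>1-\epsilon$. Let $t$ be the level of $\hat A_\epsilon$. A Gaussian density estimate is constant on no set of positive volume, so
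$$P_n(\hat f_n>t)<\epsilon,\qquad\lambda(\hat f_n>t)>1-\epsilon.$$

Add copies of a distant point $x_0$, making up a fraction $a\in[\alpha-2\epsilon,\alpha-\epsilon]$ of the enlarged sample. The new density estimate is $(1-a)\hat f_n+aK_h(\cdot-x_0)$. Since $a+\epsilon\le\alpha$, the upper limit of its computable level, as $\|x_0\|\to\infty$, is at most $(1-a)t$. For sufficiently distant $x_0$, the new set $\hat A_\alpha$ therefore has volume greater than $1-\epsilon$.

As $h\to0$, the ball of radius $\sqrt h$ about $x_0$ has volume $o(1)$ and estimated mass $a+o(1)$. The cube $[-\sqrt h,1+\sqrt h]^d$ has volume $1+o(1)$ and estimated mass $1-a+o(1)$. The ball together with the densest part of the cube thus reaches mass $\beta$ with volume at most $(\beta-a)/(1-a)+o(1)$. The new set $\tilde A_\beta$ has minimum volume among sets of estimated mass at least $\beta$, so
$$\frac{\lambda(\hat A_\alpha)}{\lambda(\tilde A_\beta)}\ge\frac{1-\epsilon}{(\beta-a)/(1-a)+o(1)}.$$
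Let $h\to0$ and then $\epsilon\to0$. The right side tends to $(1-\alpha)/(\beta-\alpha)$ if $\beta>\alpha$, and to infinity if $\beta=\alpha$. ∎
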